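# Influence Tail Bounds at Any Confidence via Maximum Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A tail bound query asks for the largest reach that a seed set attains with probability at least $1-\delta$. Simulation needs on the order of $1/\delta$ cascades to answer it. We show that, under the independent cascade model on any directed network, the lower tail of the reach is bounded from both sides by a maximum flow in a typical possible world.

This yields an algorithm that solves $O(\epsilon^{-2}\log^2 n)$ maximum flow problems, however small $\delta\le 1/2$ is. With high probability, it returns a reach that the seed set does attain with probability $1-\delta$. This reach is at least $1-\epsilon$ times the best one attainable with probability $1-\delta^A$, where $A=O(\epsilon^{-2}\log(1/\epsilon)\log m)$ and $m$ is the size of the network. The factor $\log m$ becomes $\log(1/\beta)$ if this benchmark is taken with edge probabilities lowered by a fraction $\beta\le1/2$.

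The flow is submodular in the seed set, so seed selection has a polynomial-time $(1-1/e-\epsilon)$-approximation against the same benchmarks. We also approximate the logarithm of two-terminal unreliability within $O(\log m)$ whenever the unreliability is at most $1/2$. Under the randomized Exponential Time Hypothesis, the loss $\epsilon$ in queries cannot be removed for any polylogarithmic $A$.

**Keywords:** Influence Estimation, Influence Maximization, Tail Bounds, Maximum Flow, Network Reliability

## 1 Introduction

Influence estimation and maximization traditionally concern the expected reach of a seed set [13]. Simpson, Lakshmanan, Srinivasan and Thomo [19] argue that a campaign needs a guarantee instead: a number of users that will be reached with a stated confidence $\eta=1-\delta$. They answer such queries with an empirical distribution function and with stopping rules [6]. They also show that the best seed set for an exact confidence cannot be approximated within $n^{1-\epsilon}$ unless P=NP.

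Their query algorithms record the sizes of simulated cascades. This is effective for moderate $\delta$, but the cost grows exponentially in the number of digits of confidence. Suppose that a seed has $k$ parallel edges of probability $1/2$ to a hub, which activates a large audience with certainty. The campaign fails with probability $2^{-k}$. No method that sees only cascade sizes can distinguish this network from one that never fails using $o(2^k)$ runs.

A single possible world nevertheless reveals the risk, because about $k/2$ of its edges cross the bottleneck. It matters that the world is sampled. Replace the parallel edges by $k$ disjoint paths, each with $2\log_2 k$ edges of probability $1/2$. The minimum cut under expected capacities is still $k/2$, yet the hub is reached with probability at most $1/k$.

We prove that bottlenecks in sampled worlds account for the lower tail in every network. Roughly, if the reach drops to $r$ with probability $\delta$, then in a typical world it can be brought close to $r$ by deleting $O(\log(1/\delta))$ edges. The hidden constant depends on the accuracy, but not on the size, degrees or depth of the network.

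**Earlier work.** Zhang et al. [20] show that the guaranteed reach at an exact confidence is #P-hard to approximate within $n^{1/2-\epsilon}$, so some slack in the confidence is needed. Their guarantee for seed minimization depends on the concentration of the reach. Ohsaka and Yoshida [18] optimize a risk measure over portfolios of seed sets by sampling.

Very small failure probabilities are a classical subject in network reliability. All-terminal unreliability of undirected graphs has a fully polynomial randomized approximation scheme [12], and Feng, Fu and Guo [8] recently found one for two-terminal *reliability*. Our queries contain two-terminal *unreliability*, whose relative approximation is #BIS-hard [8, 9]. We know of no earlier polynomial-time approximation of its logarithm within a polylogarithmic factor on general directed networks.

Several ideas that we use are known. Barvinok and Samorodnitsky [3] estimate logarithms of counts by optimizing over random inputs. Our cut objective is the Lagrangian relaxation of the unbalanced cut problem of Hayrapetyan et al. [11], which Babay et al. [2] apply to epidemic control. Our proofs use Marton's sequential coupling [16], an integration in the style of Herbst's argument [14], and the sprinkling argument of [1]. Marton's general bound deletes $O(\sqrt{m\log(1/\delta)})$ edges. The new step, Lemma 2, removes the dependence on $m$ for cascades.

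**Contributions.** (1) We bound the lower tail of the reach from both sides by an expected maximum flow (Theorem 3.1). (2) We answer queries with a number of flow computations independent of $\delta$, losing a factor $1-\epsilon$ in reach against a benchmark of higher confidence (Theorem 3.2). (3) We select seeds with the optimal factor $1-1/e-\epsilon$ against the same benchmark (Theorem 4.1). (4) We prove limits on both relaxations (Section 5).

## 2 Preliminaries

**Independent Cascade Model.** Let $G=(V,E)$ be a directed multigraph with $n$ nodes, $m$ edges and probabilities $p_e\in(0,1]$. A possible world $g\subseteq E$ contains each edge $e$ independently with probability $p_e$. We call the edges of $g$ *live* and write $P$ for the law of $g$. The set of nodes reachable from $S$ in $g$ is $R_g(S)$.

**Normal Form.** An edge is *sure* if $p_e=1$. We assume that all other edges have $p_e\le1/2$, and we let $\mu\le m/2$ be the sum of their probabilities. The weighted cascade model used in [19], with $p_{(u,v)}=1/\mathrm{indegree}(v)$, already has this form.

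The assumption loses no generality. Write $1-p_e=2^{-j}(1-p')$ with $p'\in(0,1/2]$, and replace $e$ by $j$ parallel edges of probability $1/2$ and one of probability $p'$. The law of the reach is unchanged, and $m$ is at most linear in the bit length of the input.

**Guaranteed Reach.** For a nonempty seed set $S$ and $\delta\in(0,1)$, let
$$r^*(S,\delta)=\max\{r\in\mathbb N:\ \Pr[|R_g(S)|\ge r]\ge1-\delta\}.$$
This is nondecreasing in $\delta$, and
$$\Pr[|R_g(S)|<r^*(S,\delta)]\le\delta<\Pr[|R_g(S)|\le r^*(S,\delta)].\tag{1}$$

**Damping.** For $\beta\in(0,1)$, the *damped network* has probability $(1-\beta)p_e$ on each edge that is not sure. We write $\Pr_\beta$ and $r^*_\beta$ for its probabilities and guaranteed reach. If an input edge was split, then after damping at least one copy is live with probability at least $(1-\beta)p_e$. Guarantees against $r^*_\beta$ therefore also hold against the damped input network.

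**Flow Score.** For $X\subseteq V$, let $N_g(X)$ be the number of live edges leaving $X$, with $N_g(X)=\infty$ if a sure edge leaves $X$. For a *load* $\Lambda>0$ and a target $r>0$, define
$$f_g(S,r)=\min\Big\{1,\ \min_{X\supseteq S}\Big(\frac{N_g(X)}{\Lambda}+\frac{|X|}{r}\Big)\Big\},\qquad \Phi(S,r)=\mathbb E\,f_g(S,r).$$
Suppose that the seeds jointly supply $\Lambda$ units of flow. Each live edge carries at most one unit, except that sure edges are unlimited, and each node absorbs at most $\Lambda/r$ units. By max-flow min-cut, $f_g(S,r)$ is the fraction of the supply that can be delivered. One maximum flow on $O(m+n)$ edges computes it.

## 3 Seed Set Queries

**Problem 1** [19]. *Given $S$ and a confidence $\eta=1-\delta$, compute $r^*(S,\delta)$.*

Our main structural result relates the flow score to the lower tail.

**Theorem 3.1.** *Let $G$ be in normal form, $S\ne\emptyset$, $r,\Lambda>0$ and $\Phi=\Phi(S,r)$. For all $\theta,\beta\in(0,1)$,*

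$$\Pr\big[|R_g(S)|\le(\Phi-2\theta)r\big]\ \le\ \exp\Big(-\frac{\theta^2\Lambda}{6\ln(1/\theta)}\Big),\tag{2}$$

$$\Pr\big[|R_g(S)|<r\big]\ \ge\ (1-\Phi)\,(3+6\mu/\Lambda)^{-\Lambda},\tag{3}$$

$${\Pr}_\beta\big[|R_g(S)|<r\big]\ \ge\ (1-\Phi)\,\beta^{\Lambda}.\tag{4}$$

These probabilities can be exponentially small. In contrast, $\Phi$ is the mean of a variable in $[0,1]$ and is needed only to additive accuracy.

From now on, let $\epsilon,\delta,\beta\in(0,1/2]$. For a sufficiently large absolute constant $C$, put
$$A=\frac{C\ln(1/\epsilon)}{\epsilon^2}\,\ln\Big(2+\frac{\mu}{\ln(1/\delta)}\Big),\qquad A_\beta=\frac{C\ln(1/\epsilon)}{\epsilon^2}\,\ln\frac1\beta .$$

**Theorem 3.2.** *Let $G$ be in normal form, $S\neq\emptyset$ and $\zeta\in(0,1)$. Algorithm 1 uses $O(\epsilon^{-2}\log(n/\zeta)\log n)$ maximum flow computations. With probability at least $1-\zeta$, its output $\hat r$ satisfies*
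$$(1-\epsilon)\,r^*(S,\delta^{A})\ \le\ \hat r\ \le\ r^*(S,\delta),$$
*and also $\hat r\ge(1-\epsilon)\,r^*_\beta(S,\delta^{A_\beta})$ for every $\beta\in(0,1/2]$.*

**Remark.** The output is a valid guarantee in the given network at the requested confidence. The relaxations affect only the benchmark with which it is compared.

If $\delta<2^{-m}$, then $r^*(S,\delta)$ is simply the number of nodes reachable through sure edges. We may therefore assume $\ln(1/\delta)\le m$. For fixed $\epsilon$ and $\zeta=1/n$, the capacities then scale to polynomially bounded integers, and the flow algorithm of [5] gives total time $(m+n)^{1+o(1)}$. Choosing $\zeta=\delta$ costs a further factor of $O(\log(1/\delta))$.

### 3.1 Query Algorithm

Fix
$$\theta=\epsilon/5,\qquad \Lambda=\lceil 6\,\theta^{-2}\ln(1/\theta)\ln(1/\delta)\rceil.\tag{5}$$
Given sampled worlds, let $\hat\Phi(S,r)$ be the average of $f_g(S,r)$ over them. It is nonincreasing in $r$, and $\hat\Phi(S,1)=1$.

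> **Algorithm 1** Flow Query
>
> **Input:** $G$, $S$, $\epsilon$, $\delta$, $\zeta$
>
> 1. Sample $T=\lceil\ln(2n/\zeta)/(2\theta^2)\rceil$ independent worlds.
> 2. By binary search, find the largest $r_0\in\{1,\dots,n\}$ with $\hat\Phi(S,r_0)\ge1-2\theta$.
> 3. **Return** $\hat r=\lceil(1-\epsilon)r_0\rceil$.

We analyze the algorithm using Theorem 3.1, which is proved in Sections 3.2 and 3.3.

**Lemma 1.** *With the parameters (5), for every nonempty $S$ and integer $r\ge1$:*

*(i) $r^*(S,\delta)>(\Phi(S,r)-2\theta)\,r$.*

*(ii) If $r\le r^*(S,\delta^A)$ or $r\le r^*_\beta(S,\delta^{A_\beta})$, then $\Phi(S,r)\ge1-\theta$.*

*Proof.* The right side of (2) is at most $\delta$, so (i) follows from (1).

In the two cases of (ii), combining (1) with (3) or (4) gives, respectively,
$$1-\Phi(S,r)\le\delta^A(3+6\mu/\Lambda)^\Lambda\qquad\text{or}\qquad 1-\Phi(S,r)\le\delta^{A_\beta}\beta^{-\Lambda}.$$
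We have $\Lambda\ge\max\{\ln(1/\delta),\ln(1/\theta)\}$ and $\Lambda=O(\epsilon^{-2}\ln(1/\epsilon)\ln(1/\delta))$. Both bounds are therefore at most $\theta$ when $C$ is large enough. ∎

*Proof of Theorem 3.2.* By Hoeffding's inequality, with probability at least $1-\zeta$ we have $|\hat\Phi(S,r)-\Phi(S,r)|\le\theta$ for all $r\in\{1,\dots,n\}$. Assume this holds.

Then $\Phi(S,r_0)\ge1-3\theta$, and Lemma 1(i) gives $r^*(S,\delta)>(1-\epsilon)r_0$. Since $r^*$ is an integer, $\hat r\le r^*(S,\delta)$.

If $r$ is either benchmark, Lemma 1(ii) gives $\hat\Phi(S,r)\ge1-2\theta$, so $r_0\ge r$. The search uses $O(T\log n)$ flows. ∎

### 3.2 Rare Failures Leave Small Cuts

We now prove (2). The idea is to remove edges from an ordinary world so that it becomes a world biased toward small reach. Too many edges may be removed for all of them to be counted. However, an edge that is removed with small probability is also unlikely to lead anywhere important, so most removed edges can be restored. The product of these two probabilities is bounded by the relative entropy spent on the edge.

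For node weights $h:V\to[0,\infty)$, write $h(X)=\sum_{v\in X}h(v)$. Define
$$Z=\mathbb E\exp(-h(R_g(S))),\qquad Q(g)=P(g)\exp(-h(R_g(S)))/Z.$$
Let $H=\mathbb E_Q\,h(R_g(S))$, and let $D=\mathbb E_Q\ln(Q/P)\ge0$ be the relative entropy. Then
$$H+D=-\ln Z.\tag{6}$$

**Lemma 2.** *For every $\alpha>0$, with $\kappa=\alpha/(1-\exp(-\alpha))$,*
$$\mathbb E\min_{X\supseteq S}\big(\alpha N_g(X)+h(X)\big)\ \le\ H+2\kappa D.$$

*Proof.* **The coupling.** We build worlds $g\sim P$ and $g'\sim Q$ together. Fix an order on $E$. At each step, take the first unexplored edge $e$ whose tail is reachable from $S$ through edges already placed in $g'$.

Let $\mathcal H$ be the event specifying the $g'$-states of the explored edges. Put $p=p_e$ and $q=Q(e\text{ live}\mid\mathcal H)$. Draw a fresh uniform $U\in[0,1]$. Place $e$ in $g$ if $U\le p$, and in $g'$ if $U\le q$.

When no such edge remains, place each unexplored edge $e$ in both worlds with probability $p_e$, and otherwise in neither, independently.

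Every edge enters $g$ with probability $p_e$ regardless of the past, so $g\sim P$. The final history determines the reached set. Given this history, the unexplored edges thus have the same law under $Q$ as under $P$. Hence $g'\sim Q$, and the chain rule for relative entropy gives
$$D=\mathbb E\sum_{\text{steps}}d(q\|p),\qquad d(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.\tag{7}$$
Sure edges have $q=p=1$ and contribute zero.

**One step.** Consider a step with $p<1$. Let
$$C_e=R_{g'\cup\{e\}}(S)\setminus R_{g'}(S)$$
be the set of nodes gained by adding $e$ to the completed world $g'$. Adding $e$ to a world that lacks it multiplies its $Q$-weight by $\frac p{1-p}\exp(-h(C_e))$. Summing over such worlds in $\mathcal H$ gives
$$\frac q{1-q}=\frac p{1-p}\,\rho,\qquad \rho=\mathbb E\big[\exp(-h(C_e))\mid\mathcal H,\ e\notin g'\big].$$
Since $\rho\le1$, we have $q\le p$, and so $g'\subseteq g$. Rearranging gives
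$$1-\rho=\frac{p-q}{p(1-q)}.\tag{8}$$

Call $e$ *blocked* if $e\in g\setminus g'$. Given the past, this has probability $p-q$. The rest of $g'$ depends on the draws so far only through the $g'$-states of the explored edges. Therefore, given the past and that $e$ is blocked, $g'$ has law $Q(\,\cdot\mid\mathcal H,\ e\text{ not live})$.

Concavity and monotonicity of $1-\exp(-x)$ give $\min\{\alpha,x\}\le\kappa(1-\exp(-x))$ for $x\ge0$. With (8), this yields
$$\mathbb E\big[\mathbf 1_{e\text{ blocked}}\min\{\alpha,h(C_e)\}\mid\text{past}\big]\le\kappa(p-q)(1-\rho)=\kappa\,\frac{(p-q)^2}{p(1-q)}.$$
On the other hand, $x(1-x)\le p(1-q)$ for $x\in[q,p]$, so
$$d(q\|p)=\int_q^p\frac{x-q}{x(1-x)}\,dx\ \ge\ \frac{(p-q)^2}{2p(1-q)}.$$
Summing over the steps and using (7), we obtain
$$\mathbb E\sum_{e\text{ blocked}}\min\{\alpha,h(C_e)\}\ \le\ 2\kappa D.\tag{9}$$

**The cut.** Let $X$ be the union of $R_{g'}(S)$ and all sets $C_e$ for which $e$ is blocked and $h(C_e)\le\alpha$.

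No edge of $g'$ leaves $R_{g'}(S)$ or any of the sets $R_{g'\cup\{e\}}(S)$. Hence no edge of $g'$ leaves $X$, and in particular no sure edge does. Every edge of $g$ leaving $X$ is therefore blocked.

A blocked edge $e$ has its tail in $R_{g'}(S)$, so its head lies in $R_{g'}(S)\cup C_e$. It can thus leave $X$ only if $h(C_e)>\alpha$. It follows that
$$\alpha N_g(X)+h(X)\ \le\ h(R_{g'}(S))+\sum_{e\text{ blocked}}\min\{\alpha,h(C_e)\}.$$
Take expectations and apply (9). ∎

Applied directly, Lemma 2 would lose a factor of at least 2 in reach. We remove this loss by averaging over the strength of the bias. For $\tau,\lambda>0$, define
$$\psi(\tau)=\mathbb E\min_{X\supseteq S}\big(\tau N_g(X)+|X|\big),\qquad F(\lambda)=-\ln\mathbb E\exp(-\lambda|R_g(S)|).$$
The function $\psi$ is nondecreasing, and $F$ is smooth and nonnegative.

**Lemma 3.** *For all $\lambda_0>0$ and $\theta\in(0,1)$,*
$$F(\lambda_0)\ \ge\ (1-\theta)\,\lambda_0\,\psi\Big(\frac{\theta}{6\lambda_0\ln(1/\theta)}\Big).$$

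*Proof.* Put $\alpha=1/(2\ln(1/\theta))$ and $c=1+2\alpha$. Since $\exp(\alpha)\ge1+\alpha$, we have $\kappa\le1+\alpha$, so $2\kappa\le1+c$.

Apply Lemma 2 with $h\equiv\lambda$. Then $H=\lambda F'(\lambda)$, and (6) gives $D=F(\lambda)-\lambda F'(\lambda)$. Set $y(\lambda)=F(\lambda)/\lambda$, so that $D=-\lambda^2y'(\lambda)$. After division by $\lambda$, the lemma gives
$$\psi(\alpha/\lambda)\ \le\ \frac{F(\lambda)+cD}{\lambda}=y(\lambda)-c\lambda y'(\lambda).$$

Let $\lambda_1=\lambda_0\theta^{-c}$. For $\lambda\in[\lambda_0,\lambda_1]$, monotonicity lets us replace the left side by $\psi(\alpha/\lambda_1)$. Multiplying by $\lambda^{-1-1/c}/c$ gives
$$\psi(\alpha/\lambda_1)\,\frac{\lambda^{-1-1/c}}{c}\ \le\ -\frac{d}{d\lambda}\Big(\lambda^{-1/c}y(\lambda)\Big).$$
Integrate over $[\lambda_0,\lambda_1]$ and use $y(\lambda_1)\ge0$:
$$\psi(\alpha/\lambda_1)\big(\lambda_0^{-1/c}-\lambda_1^{-1/c}\big)\le\lambda_0^{-1/c}y(\lambda_0).$$
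This says that $(1-\theta)\psi(\alpha/\lambda_1)\le y(\lambda_0)$. Finally, $\theta^c=\theta\exp(-1)\ge\theta/3$, so $\alpha/\lambda_1\ge\theta/(6\lambda_0\ln(1/\theta))$. ∎

*Proof of (2).* Choose $\lambda=\theta\Lambda/(6r\ln(1/\theta))$. Since $\psi(r/\Lambda)\ge r\Phi$, Lemma 3 gives $F(\lambda)\ge(1-\theta)\lambda r\Phi$. By Markov's inequality and $\Phi\le1$,
$$\Pr\big[|R_g(S)|\le(\Phi-2\theta)r\big]\le\exp\big(\lambda r(\Phi-2\theta)-F(\lambda)\big)\le\exp(-\theta\lambda r).$$
Substituting the value of $\lambda$ gives (2). ∎

### 3.3 Small Cuts Cause Failures

The converse is a standard argument of the kind introduced in [1]. Let $B$ be an event that is preserved when edges are deleted. Let $k(g)$ be the least number of non-sure edges whose deletion puts $g$ in $B$, with $k(g)=\infty$ if this is impossible.

**Lemma 4.** *For $z\in(0,1]$ and $\beta\in(0,1)$, with the convention $z^\infty=\beta^\infty=0$,*
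$$\Pr[B]\ge\exp(-2\mu z)\,\mathbb E\,z^{k(g)},\qquad{\Pr}_\beta[B]\ge\mathbb E\,\beta^{k(g)}.$$

*Proof.* A world with finite $k(g)$ is a disjoint union $g'\cup J$, where $g'\in B$ and $J$ consists of $k(g)$ non-sure edges. By the normal form,
$$P(g)=P(g')\prod_{e\in J}\frac{p_e}{1-p_e}\le P(g')\prod_{e\in J}2p_e.$$
Summing over all $g'$ and $J$ gives
$$\mathbb E\,z^{k(g)}\le\Pr[B]\prod_{e\text{ not sure}}(1+2zp_e)\le\Pr[B]\exp(2\mu z).$$

For the second bound, delete each non-sure edge of $g$ independently with probability $\beta$. The result is a world of the damped network. With probability $\beta^{k(g)}$ all of $J$ is deleted, and then the result lies in $B$. ∎

*Proof of (3) and (4).* Take $B=\{|R_g(S)|<r\}$. If $f_g(S,r)<1$, some $X\supseteq S$ has $N_g(X)<\Lambda$ and $|X|<r$. Deleting the live edges leaving $X$ shows that $k(g)<\Lambda$. Therefore
$$\Pr[k(g)<\Lambda]\ge\Pr[f_g(S,r)<1]\ge1-\Phi.$$
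The second bound of Lemma 4 now gives (4). The first bound, with $z=\Lambda/(\Lambda+2\mu)$, gives (3), because $2\mu z\le\Lambda$ and $\exp(1)<3$. This completes the proof of Theorem 3.1. ∎

### 3.4 A Single Target

For a single target node, no slack in reach is needed. Let $u\in(0,1)$ be the probability that a node $s$ fails to reach a node $t$. Let $M$ be the expected maximum number of live $s$–$t$ paths that share no non-sure edge.

**Corollary 3.3.** *In every network in normal form,*
$$\frac M2\ \le\ \ln\frac1u\ \le\ M\ln\Big(3+\frac{6\mu}{M}\Big).$$
*In particular, if $u\le1/2$, then $\ln(1/u)$ can be approximated within a factor $O(\log m)$ in randomized polynomial time.*

*Proof.* Let $B$ be the event that $s$ fails to reach $t$. By Menger's theorem, $M=\mathbb E\,k(g)$. Since $u>0$, we have $k(g)\le m$.

Apply Lemma 2 with $S=\{s\}$, $h(t)=\alpha m$ and $h=0$ elsewhere. Its left side is at least $\alpha M$. Since $2\kappa\ge1$ and $Z\ge u$, equation (6) bounds its right side by $2\kappa\ln(1/u)$. Dividing by $\alpha$ and letting $\alpha\to\infty$ gives the first inequality.

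Lemma 4 and Jensen's inequality give $\ln(1/u)\le2\mu z+M\ln(1/z)$. Taking $z=M/(M+2\mu)$ gives the second inequality.

If $u\le1/2$, then $M\ge1/2$. By Hoeffding's inequality, $O(m^2)$ sampled flows estimate $M$ within a factor of 2 with probability at least $2/3$. ∎

For comparison, summing the van den Berg–Kesten inequality [4] gives $M\le(1-u)/u$, which is exponentially weaker when $u$ is small. Gladkov [10] studies finer questions about the distribution of the number of disjoint paths.

## 4 Seed Set Search

**Problem 2** ([19], Problem 4). *Given a budget $b\ge1$ and a confidence $1-\delta$, find a set $S$ of at most $b$ seeds that maximizes $r^*(S,\delta)$.*

This objective is not submodular [19, 20], but the flow score is.

**Lemma 5.** *For fixed $g$, $r$ and $\Lambda$, the function $S\mapsto f_g(S,r)$ is monotone and submodular, and it vanishes at $\emptyset$.*

*Proof.* The function $X\mapsto N_g(X)/\Lambda+|X|/r$ is a directed cut function plus a modular function, so it is submodular. Its minimum over $X\supseteq S$ is monotone in $S$ and is zero at $\emptyset$.

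If $X$ and $X'$ attain the minima for $S$ and $S'$, then $X\cup X'$ is feasible for $S\cup S'$ and $X\cap X'$ is feasible for $S\cap S'$. Hence the minimum is submodular in $S$. Truncating a monotone submodular function at 1 preserves both properties. ∎

> **Algorithm 2** Flow Search, with the parameters (5)
>
> **Input:** $G$, $b$, $\epsilon$, $\delta$, $\zeta$
>
> 1. Sample $T=\lceil\ln(2n^{b+1}/\zeta)/(2\theta^2)\rceil$ independent worlds.
> 2. For each $r\in\{1,\dots,n\}$, choose $b$ seeds $S_r$ greedily for $\hat\Phi(\cdot,r)$, and set $v_r=(\hat\Phi(S_r,r)-3\theta)\,r$.
> 3. **Return** a pair $(\hat S,\hat r)=(S_r,v_r)$ with the largest $v_r$.

**Theorem 4.1.** *For $G$ in normal form and $1\le b\le n$, Algorithm 2 runs in time polynomial in the input size, $1/\epsilon$, $\log(1/\delta)$ and $\log(1/\zeta)$. With probability at least $1-\zeta$,*
$$r^*(\hat S,\delta)\ \ge\ \hat r\ \ge\ \Big(1-\frac1e-\epsilon\Big)\max_{1\le|S|\le b}r^*(S,\delta^A).$$
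*The same bound holds with $r^*_\beta(S,\delta^{A_\beta})$ in place of $r^*(S,\delta^A)$, for every $\beta\in(0,1/2]$.*

*Proof.* There are at most $n^{b+1}$ pairs $(S,r)$ with $1\le|S|\le b$ and $r\in\{1,\dots,n\}$. By Hoeffding's inequality, with probability at least $1-\zeta$ we have $|\hat\Phi-\Phi|\le\theta$ on all of them. Lemma 1(i) then gives $r^*(S_r,\delta)>v_r$ for every $r$.

Let $r$ be the value of either benchmark, attained by $S^\circ$. Lemma 1(ii) gives $\hat\Phi(S^\circ,r)\ge1-2\theta$. By Lemma 5, $\hat\Phi(\cdot,r)$ is monotone and submodular and vanishes at $\emptyset$. On such a function, the greedy algorithm attains a $1-1/e$ fraction of the maximum over sets of size $b$ [17]. Hence
$$v_r\ge\big((1-1/e)(1-2\theta)-3\theta\big)\,r\ge(1-1/e-\epsilon)\,r.$$
The algorithm computes $O(n^2bT)$ flows. ∎

The factor $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When all edges are sure, neither the confidence nor the damping matters. The problem then contains maximum coverage, with each element replicated so that the seeds themselves count negligibly, and Feige's bound [7] applies. Theorem 4.1 is consistent with the hardness result of [19] because its benchmark must meet a higher confidence.

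## 5 Limits of the Relaxations

**Slack in Reach.** We use a theorem of Manurangsi [15]. For some constant $c>0$, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm distinguishes the following cases for a graph on $\nu$ vertices and an integer $k$:

- The graph contains a $k$-clique.
- Every set of $k$ vertices spans at most $\gamma\binom k2$ edges, where $\gamma=\nu^{-1/(\log\log\nu)^c}$.

The proof is a reduction, so it covers randomized algorithms under randomized ETH.

**Theorem 5.1.** *Assume randomized ETH and fix $a>0$. No randomized algorithm, running in time polynomial in the input size and $\log(1/\delta)$, returns with probability at least $2/3$ a number $\hat r$ satisfying*
$$r^*\big(S,\delta^{(\ln m)^a}\big)\le\hat r\le r^*(S,\delta).$$

*Proof.* Take an instance of the problem above. We may assume that $k\ge2$ and that the graph has at least $\binom k2$ edges.

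Create a seed $s$ and a node for each vertex. Join $s$ to each of these nodes with probability $1-\nu^{-2}$. For each edge $\{v,w\}$, add $\nu+1$ nodes, each with sure edges from $v$ and from $w$. The normal form has size polynomial in $\nu$. Set
$$r=n+1-(\nu+1)\tbinom k2,\qquad\delta=\nu^{-3k}.$$

Let $Y$ be the set of vertex nodes that $s$ misses, and suppose that it spans $j$ edges. Exactly $|Y|+(\nu+1)j$ nodes are unreached. Since $|Y|\le\nu$, the reach is below $r$ exactly when $j\ge\binom k2$.

If there is a $k$-clique, this event has probability at least $\nu^{-2k}>\delta$. Hence $\hat r<r$.

In the other case, the event requires $|Y|\ge k$, and averaging over the $k$-subsets of $Y$ gives $j\le\gamma\binom{|Y|}2$. It therefore requires $|Y|\ge d$, where $d=\lceil k/\sqrt{2\gamma}\,\rceil$. Its probability is at most $\binom\nu d\nu^{-2d}\le\nu^{-d}$. For large $\nu$ we have $d\ge3k(\ln m)^a$, so this is at most $\delta^{(\ln m)^a}$. Hence $\hat r\ge r$, and the two cases are distinguished. ∎

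**Slack in Confidence.** Some slack is necessary by [20]. We also show that, without damping, the expected flow cannot determine the exponent within a constant factor.

**Proposition 5.2.** *There are arbitrarily large networks with all $p_e=1/2$ in which $M\le3$ and $\ln(1/u)=\Omega(\sqrt{\log m})$.*

*Proof.* Let $K$ be the maximum number of edge-disjoint live $s$–$t$ paths. We build networks $G_j$ with $\Pr[K\le1]\ge1/2$ and $u_j=\Pr[K=0]\le1/4$. Let $G_0$ consist of two parallel edges.

Place 16 copies of $G_j$ in parallel. Since $\Pr[K=1]\ge1/4$ in $G_j$, the result has $\Pr[K=0]=u_j^{16}$ and $\Pr[K=1]\ge4u_j^{15}$. Let $G_{j+1}$ consist of $L=\lceil1/(4u_j^{15})\rceil$ copies of this network in series. Then $\Pr[K\le1]\ge1-\exp(-1)>1/2$ in $G_{j+1}$, and
$$u_j/8\le1-\exp(-u_j/4)\le u_{j+1}\le Lu_j^{16}\le u_j/2.$$
Thus $\ln(1/u_j)=\Theta(j)$, and $G_j$ has $2^{O(j^2)}$ edges. The van den Berg–Kesten inequality [4] gives $\Pr[K\ge2i]\le\Pr[K\ge2]^i\le2^{-i}$, so $M\le3$. ∎

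## 6 Conclusion

Under the independent cascade model, guarantees at very high confidence can be certified without observing a failure. A few maximum flows in ordinary possible worlds suffice, and the same flows support greedy seed selection. The price is a factor $1-\epsilon$ in reach and a benchmark of higher confidence.

Our results are theoretical, and we have not optimized the constants. When $1/\delta$ is small enough for simulation, the algorithms of [19] give sharper answers to queries. We also do not treat rare *large* cascades.

The main open question is whether some polynomial-time algorithm achieves an exponent $A$ that depends only on $\epsilon$, without damping. Proposition 5.2 shows that the expected flow alone does not achieve this, even for a single target.
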